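# Efficiency Limits of Intrinsic Grassmann Averages for Linear and Robust Subspace Learning from Spiked Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The intrinsic Grassmann average (IGA) of Chakraborty, Hauberg and Vemuri estimates a $K$-dimensional principal subspace by averaging the spans of disjoint blocks of $K$ observations. In this paper, we determine how much accuracy this costs and how much a different average can recover. We consider centered Gaussian data in $\mathbf R^D$, $D\ge 2K$, whose covariance has $K$ equal large eigenvalues and $D-K$ equal small ones. Let $\delta^2\le1$ be the ratio of residual to explained variance. We show that the asymptotic efficiency of IGA relative to Principal Component Analysis (PCA) has order $\delta$. Replacing the squared geodesic distance by any Lipschitz function of that distance gives efficiency at most of order $\delta+1/K$, and a local Fréchet median attains this order. Related lower bounds hold at every sample size for online and weighted averages. The loss is caused by the distance, and not by the use of spans. Minimizing the sum of the $q$-th powers of the principal angles, $1\le q\le2$, has efficiency bounded below uniformly in $K$, $D$ and $\delta$ exactly when $q<3/2$.

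# 1 Introduction

Principal component analysis can be phrased as an averaging problem. Hauberg et al. [2] obtained the leading component of Gaussian data by averaging the lines through the observations. Chakraborty et al. [1] extended this idea to $K$ components. They split the data into blocks of $K$ observations and take the Fréchet mean of the spans of the blocks (IGA). They also compute the mean online by geodesic interpolation (RIGA), and they obtain a robust variant from the Fréchet median (RoIGA). Their analysis does not compare the sampling error of these estimators with that of PCA.

In this paper, we make that comparison for centered Gaussian data with $D\ge2K$ and a covariance with two eigenvalues, of multiplicities $K$ and $D-K$. An estimator has *efficiency* $\eta$ if it asymptotically needs $1/\eta$ times as many observations as PCA for the same accuracy. Let $\delta^2$ be the variance outside the principal subspace divided by the variance inside it. Let $\theta_j$ be the principal angles between a candidate subspace and a span. For $\delta\le 1$, Theorems 3 and 4 give the following efficiencies, up to constants that depend at most on $q$.

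| Loss assigned to a span | Efficiency |
|---|---|
| $\sum_j\theta_j^2$ (IGA) | $\delta$ |
| Best Lipschitz function of the geodesic distance | $\delta+1/K$ |
| Geodesic distance (RoIGA, minimized locally) | $\delta+1/K$ |
| $\sum_j\theta_j^q$, $3/2<q\le2$ | $\delta^{2q-3}$ |
| $\sum_j\theta_j^{3/2}$ | $1/\log(2/\delta)$ |
| $\sum_j\theta_j^q$, $1\le q<3/2$ | $1$ |

Thus the better a subspace fits the data, the less efficient IGA is. The second row shows how far the framework of [1] can be improved. When $\delta\le1/K$, no such function of the distance gets more than a constant number of observations' worth of accuracy from a block of $K$. The last row shows that the spans themselves contain enough information.

We also prove lower bounds at every sample size (Theorems 1 and 2). One consequence concerns the hypothesis in [1] that the spans are pairwise close. In our model, it is likely to hold only at sample sizes for which IGA, with constant probability, improves on a single span by at most a constant factor.

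## 1.1 Related Work

*Fréchet means.* Central limit theorems for intrinsic means go back to Bhattacharya and Patrangenaru [3], and Banerjee et al. [4] recently proved one on real Grassmannians. Brunel and Serres [5] bound the mean squared error of batch and recursive means by a multiple of the variance over the sample size, for data in a convex domain. Hundrieser et al. [6] give lower bounds near distributions whose mean is not unique. These works take the points on the manifold as given. Our bounds compare averages with PCA on the underlying observations, with sharp dependence on $K$, $D$ and the noise level. That positive curvature inflates the variance of a mean is known [7], and we claim no novelty for the form of this fact in Lemma 4.

*Distributed PCA.* Averaging the principal subspaces of sufficiently large blocks can match PCA [8]. Blocks of exactly $K$ observations lie outside that regime.

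*Angular Gaussian models.* A Gaussian span has the matrix angular central Gaussian law [9]. Likelihood estimation for it was studied by Tyler [10] for $K=1$ and by Auderset et al. [11] in general. The likelihood serves as a benchmark in Section 4.

*Techniques.* The heavy tail of an inverse Gaussian matrix is classical [12], and the Gaussian test vector in Lemma 1 comes from Sankar et al. [13]. Lemma 2 uses the loop equation method of random matrix theory [14]. Bounding the efficiency of estimating functions by the Cauchy–Schwarz inequality goes back to Godambe [15].

*Motivation for our work:* At low noise, a block of $K$ observations locates most directions of the principal subspace well. It locates a few of them very badly, because a square Gaussian matrix is nearly singular. The geodesic distance is dominated by these few directions. A loss that depends only on this distance must therefore accept the bad directions or discount the good ones along with them.

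# 2 A Lower Bound for Linear Subspace Learning

In this section, we describe the error of a single span and then bound the error of an average from below.

## 2.1 The Geometry of Gaussian Spans

Throughout, $1\le K\le D/2$, $n=D-K$, and $m=Kn$ is the dimension of the Grassmannian $\mathsf{Gr}(K,D)$. Principal angles are ordered as $\theta_1\ge\dots\ge\theta_K$, and the geodesic distance is $d=(\sum_j\theta_j^2)^{1/2}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $P_{\mathcal M}$ for the orthogonal projector onto $\mathcal M$. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

The observations are independent with law
$$\mathcal N(0,\Sigma),\qquad \Sigma=P_{\mathcal L}+\sigma^2P_{\mathcal L^\perp},\qquad 0<\sigma<1,\tag{1}$$
where $\mathcal L\in\mathsf{Gr}(K,D)$. There are $N$ blocks of $K$ observations, with spans $\mathcal X_1,\dots,\mathcal X_N$. Put
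$$\delta=\sigma\sqrt{n/K},\qquad s=K\delta=\sigma\sqrt m,\qquad \tau=\min(s,K),\qquad r^2=\min(s^2,\tau).$$
We will see that $r$ is the typical error of one span, while $\tau$ is its mean squared error, up to constants.

In coordinates adapted to $\mathcal L$, a block is $\binom{A}{\sigma B}$, where $G=\binom AB$ is a standard Gaussian $D\times K$ matrix and $A$ is square. Its span $\mathcal X$ is the graph of $Z=\sigma BA^{-1}$. We identify the tangent space at $\mathcal L$ with $\mathbf R^{n\times K}$, so that
$$\mathrm{Exp}_{\mathcal L}(W)=e^{\Omega(W)}\mathcal L,\qquad \Omega(W)=\begin{pmatrix}0&-W^T\\W&0\end{pmatrix}.$$
The thin singular value decomposition $Z=U\tan(\Theta)V^T$ gives the angles $\theta_j$ between $\mathcal L$ and $\mathcal X$, and
$$\xi:=\mathrm{Exp}^{-1}_{\mathcal L}(\mathcal X)=U\Theta V^T .$$
Without arguments, $\theta_j$ and $d=|\xi|$ refer to the pair $(\mathcal L,\mathcal X)$. The quantities $B_i,\xi_i,d_i$ belong to block $i$. We have
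$$\tan\theta_j=\sigma\tan\alpha_j,\tag{2}$$
where the $\alpha_j$ are the angles between $\mathcal L$ and the uniformly distributed subspace $\mathsf{Col}(G)$.

Our benchmark is PCA on all $NK$ observations. By Anderson's theorem [16], as $N\to\infty$,
$$\sqrt N\,\mathrm{Exp}^{-1}_{\mathcal L}(\hat{\mathcal L}_{\rm PCA})\Rightarrow\mathcal N(0,v_0I_m),\qquad v_0=\frac{\sigma^2}{K(1-\sigma^2)^2}.\tag{3}$$
For $\delta\le1/2$, its asymptotic squared error therefore has order $K\delta^2/N$.

We will repeatedly use the Paley–Zygmund inequality: $\Pr(R\ge ER/2)\ge(ER)^2/(4ER^2)$ for $R\ge0$.

**Lemma 1.** *(Cauchy tails) For every $t>0$,*
$$\Pr(|Z|>t)\le Cs/t,\qquad \Pr(\tan\theta_1>t)\ge c\min(1,s/t).$$

*Proof.* Regress the first row of $A$ on the other rows. Let $\beta$ be the coefficient vector and $\gamma$ the length of the residual. They are independent and $\gamma\sim\chi_1$. For $K\ge2$, $|\beta|^2$ is distributed as a ratio $\chi^2_{K-1}/\chi_2^2$ of independent variables [17, Theorem 3.2.12]. For $K=1$, put $|\beta|=0$.

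The first column of $A^{-1}$ has length $1/\gamma$. Let $g$ be an independent standard Gaussian vector. By rotation invariance, $|Zg|$ has the law of $\sigma\chi_n\chi_K/\chi_1$ with independent factors. Since $\Pr(\chi_1<a)\le a$, we get $\Pr(|Zg|>t)\le s/t$. Given $Z$, the variable $|Zg|^2$ has mean $|Z|^2$ and second moment at most $3|Z|^4$. It is thus at least $|Z|^2/2$ with probability at least $1/12$, which proves the first bound.

The vector $A^T(1,-\beta^T)^T$ has length $\gamma$. Hence the least singular value of $A$ is at most $\gamma/\sqrt{1+|\beta|^2}$. If $z$ is the corresponding right singular vector, then
$$\tan\theta_1\ge\sigma|Bz|\sqrt{1+|\beta|^2}\,/\gamma .$$
Here $|Bz|\sim\chi_n$ is independent of $A$. The numerator is at least $cs$ with probability at least $c$, independently of $\gamma$. The second bound follows from $\Pr(\gamma<a)\ge c\min(1,a)$. ∎

Put $y_j=\sin^2\theta_j$ and $Y=\sum_jy_j$, so that $Y\le d^2\le\pi^2Y/4$.

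**Lemma 2.** *(Error of one span)*

*(a) $EY^2\le EY+s^2$, and hence $EY\le 1+s$.*

*(b) If $m\ge3$, then*
$$E\frac1Y\le\frac{D+(2+s)/\sigma^2}{m-2}\le\frac{15}{r^2}.$$

*(c) $EY\asymp\tau$, and $\Pr(d>tr)\le C/t$ for $t\ge1$.*

*Proof.* The numbers $u_j=\tan^2\alpha_j$ are the eigenvalues of $B^TB(A^TA)^{-1}$. In random order, their density on $(0,\infty)^K$ is [17, Section 3.3]
$$p(u)\propto\prod_ju_j^{(n-K-1)/2}(1+u_j)^{-D/2}\prod_{j<k}|u_j-u_k|.$$
Let $\kappa=\sigma^{-2}-1$ and $v(u)=u(1+u)/(1+\sigma^2u)$. Since $y_j=\sigma^2u_j/(1+\sigma^2u_j)$, direct calculation gives
$$\frac{v(u_j)}{u_j}=1+\kappa y_j,\qquad \frac{v(u_j)}{1+u_j}=(1+\kappa)y_j,\qquad \frac{v(u_j)-v(u_k)}{u_j-u_k}=1+\kappa(y_j+y_k-y_jy_k).$$
For $j=k$, the last expression equals $v'(u_j)$. Summing it over $j\le k$ and adding the contributions of the other factors of $p$, we obtain
$$\begin{aligned}\frac2p\sum_j\partial_j\big(p\,v(u_j)\big)&=K(K+1)+\kappa\Big(2(K+1)Y-Y^2-\sum_jy_j^2\Big)\\&\quad+(n-K-1)(K+\kappa Y)-D(1+\kappa)Y\\&=m-DY-\kappa Y^2+\kappa Q,\end{aligned}$$
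where $Q=\sum_jy_j(1-y_j)\le Y$. Also $v(u_j)\partial_jY=y_j(1-y_j)(1+\kappa y_j)$. For $f\in C^1[0,K]$, integration by parts therefore yields
$$E\Big[f(Y)(m-DY-\kappa Y^2+\kappa Q)+2f'(Y)\sum_jy_j(1-y_j)(1+\kappa y_j)\Big]=0.\tag{4}$$
To see that there is no boundary term, use the coordinates $\log u_j\in\mathbf R$. There the density is locally Lipschitz, while the vector field and the integrand of (4) are bounded. One may thus insert cutoffs whose gradients tend uniformly to zero.

(a) We have $y_j\ge\sigma^2\sin^2\alpha_j$ and $E\sum_j\sin^2\alpha_j=m/D$. Hence $m-D\,EY\le m(1-\sigma^2)=\kappa s^2$. Taking $f=1$ in (4) gives the first claim, and $(EY)^2\le EY^2$ gives the second.

(b) Take $f(Y)=1/(Y+\epsilon)$ with $\epsilon>0$. Then $f'=-f^2$ and $fy_j\le fY\le1$, so (4) gives
$$m\,Ef\le D+\kappa EY-\kappa E[fQ]+2Ef+2\kappa E[fQ]\le D+\kappa(2+s)+2Ef.$$
Let $\epsilon\downarrow0$ and use $\kappa\le\sigma^{-2}$. Since $m-2\ge m/3$, the resulting bound is at most $3(2/K+2/s^2+1/s)\le15/r^2$.

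(c) Suppose $s\le1$. Since $Y\le|Z|^2$, Lemma 1 gives $E\min(Y,2)\le Cs$. Combining $Y\le Y^2/2+\min(Y,2)$ with (a) gives $EY\le Cs$. If $s\ge1$, then (a) gives $EY\le\min(2s,K)$.

Conversely, Lemma 1 gives $EY\ge\frac12\Pr(\tan\theta_1>1)\ge c\min(1,s)$. This suffices if $s\le1$ or $K=1$. Otherwise $m\geq 4$ and $r^2=\tau$, so (b) and Jensen's inequality give $EY\ge\tau/15$.

The tail bound follows from $d\le|Z|$ when $s\le1$, and from Markov's inequality when $s\ge1$. ∎

We next check that the population average has the right target, so that the losses below are not due to bias. Theorem 3 of [1] asserts this for the squared distance, but its proof passes to a different objective. We give a direct argument for model (1).

**Lemma 3.** *(The target) For every fixed $\mathcal M$ and every $j$, the angle $\theta_j(\mathcal M,\mathcal X)$ is stochastically at least $\theta_j(\mathcal L,\mathcal X)$. If $\varphi\in C^1[0,\pi/2]$ is strictly increasing, then $\mathcal L$ is the unique minimizer of $E\sum_j\varphi(\theta_j(\mathcal M,\mathcal X))$.*

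*Proof.* Fix $t\in(0,\pi/2)$ and put $b=\cos^2t$. The number of angles $\theta_j(\mathcal M,\mathcal X)$ below $t$ is the number of positive eigenvalues of
$$G^T\,\Sigma^{1/2}(P_{\mathcal M}-bI)\Sigma^{1/2}\,G.$$
Its law is unchanged if the middle matrix is replaced by the diagonal matrix $\Lambda_{\mathcal M}$ of its eigenvalues.

Let $\phi_j$ be the angles between $\mathcal M$ and $\mathcal L$. Principal vectors split $\mathbf R^D$ orthogonally into $K$ planes and a remainder, on which the middle matrix is $-b\sigma^2I$. On plane $j$, its determinant is $-\sigma^2b(1-b)<0$ and its trace is $\cos^2\phi_j+\sigma^2\sin^2\phi_j-b(1+\sigma^2)$. Both eigenvalues therefore decrease strictly with $\phi_j$. Thus $\Lambda_{\mathcal M}\preceq\Lambda_{\mathcal L}$, and the counts are ordered for every $G$. This proves the first claim.

If $\phi_1>0$, the first plane contains a vector on which the form $\Lambda_{\mathcal L}$ is positive and the form $\Lambda_{\mathcal M}$ is negative. Complete it to a matrix $G$ with the positive eigenvectors from the other planes. The two counts are $K$ and $K-1$ on a neighborhood of this $G$, so their expectations differ. Integrating against $\varphi'(t)\,dt$ proves the second claim. ∎

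## 2.2 The Error of the Intrinsic Grassmann Average

IGA is any measurable global minimizer of $\sum_id^2(\mathcal M,\mathcal X_i)$. The *recursive average* with steps $t_k\in[0,1]$ starts from $\mathcal M_1=\mathcal X_1$. It takes $\mathcal M_k$ at fraction $t_k$ of a shortest geodesic from $\mathcal M_{k-1}$ to $\mathcal X_k$. RIGA is the case $t_k=1/k$.

**Lemma 4.** *Let $w_i\ge0$ sum to one, and let $\zeta_i$ be initial vectors of shortest geodesics from $\mathcal L$ to subspaces $\mathcal Y_i=\mathrm{Exp}_{\mathcal L}\zeta_i$. Every global minimizer $\hat{\mathcal M}$ of $F=\sum_iw_id^2(\cdot,\mathcal Y_i)$ satisfies $d(\hat{\mathcal M},\mathcal L)\ge|\sum_iw_i\zeta_i|$.*

*Proof.* The Grassmannian has nonnegative sectional curvature. Toponogov's hinge theorem [18] then gives $d(\mathrm{Exp}_{\mathcal M}W,\mathrm{Exp}_{\mathcal M}\zeta)\le|W-\zeta|$ for every $W$, whenever $\zeta$ generates a shortest geodesic. Hence
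$$F(\mathrm{Exp}_{\mathcal M}W)\le F(\mathcal M)-2\langle W,\bar\zeta_{\mathcal M}\rangle+|W|^2,$$
where $\bar\zeta_{\mathcal M}$ is the weighted mean of shortest geodesic vectors from $\mathcal M$ to the $\mathcal Y_i$. At $\hat{\mathcal M}$, minimality forces $\bar\zeta_{\hat{\mathcal M}}=0$, so $F(\mathcal L)\le F(\hat{\mathcal M})+d^2(\hat{\mathcal M},\mathcal L)$. At $\mathcal L$, the choice $W=\bar\zeta_{\mathcal L}$ gives $F(\hat{\mathcal M})\le F(\mathcal L)-|\bar\zeta_{\mathcal L}|^2$. Add the two inequalities. ∎

**Theorem 1.** *(Finite-sample lower bound) In model (1), the following hold for every $N\ge1$.*

*(i) If $\hat{\mathcal M}$ is IGA, or a recursive average with deterministic steps, then $E\,d^2(\hat{\mathcal M},\mathcal L)\ge c\tau/N$.*

*(ii) If $\hat{\mathcal M}$ is IGA, then $d^2(\hat{\mathcal M},\mathcal L)\ge c\min(s^2,\tau/N)$ with probability at least $c$.*

*Proof.* Replace each $B_i$ by $\varepsilon_iB_i$, with independent uniform signs $\varepsilon_i$. This preserves the law of the data and replaces $\xi_i$ by $\varepsilon_i\xi_i$. Write $E_\varepsilon$ for the average over the signs. For a minimizer of $\sum_iw_id^2(\cdot,\mathcal X_i)$, Lemma 4 gives
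$$E_\varepsilon\,d^2(\hat{\mathcal M},\mathcal L)\ge\sum_iw_i^2d_i^2.\tag{5}$$

In the recursion, $\mathcal M_k$ minimizes $(1-t_k)d^2(\cdot,\mathcal M_{k-1})+t_kd^2(\cdot,\mathcal X_k)$, and $\mathcal M_{k-1}$ does not depend on $\varepsilon_k$. Lemma 4 gives
$$E_\varepsilon\,d^2(\mathcal M_k,\mathcal L)\ge(1-t_k)^2E_\varepsilon\,d^2(\mathcal M_{k-1},\mathcal L)+t_k^2d_k^2 .$$
So (5) holds for $\mathcal M_N$ with $t_1=1$ and $w_i=t_i\prod_{k>i}(1-t_k)$. These weights sum to one. Part (i) follows from $\sum_iw_i^2\ge1/N$ and Lemma 2(c).

For (ii), the variable $|\sum_i\varepsilon_i\xi_i|^2$ has sign-average $\sum_id_i^2$ and second moment at most $3(\sum_id_i^2)^2$. By Paley–Zygmund and Lemma 4, it suffices to show that $\sum_id_i^2\ge c\min(N^2s^2,N\tau)$ with probability at least $c$.

If $Ns\le1$, Lemma 1 gives $\Pr(d_i>\arctan(Ns))\ge c/N$. With probability at least $c$, some $d_i$ therefore exceeds $\pi Ns/4$.

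If $Ns\ge1$, then $N\tau\ge1$. Lemma 2 and $Y\le K$ give $EY^2\le C(\tau+\tau^2)$. The sum of the $N$ independent copies of $Y$ thus has mean at least $cN\tau$ and second moment at most $C(N\tau)^2$. Paley–Zygmund completes the proof. ∎

For $\delta\le1/2$, the bound in (i) has order $K\delta/N$, compared with $K\delta^2/N$ in (3). Part (ii) shows that the gap is not caused only by rare samples. For $s\le1$, its lower bound does not begin to decrease until $N$ reaches $1/s$.

**Corollary 1.** *(The closeness hypothesis) In model (1), suppose that with probability at least $1/2$ we have $\theta_1(\mathcal X_i,\mathcal X_k)<\pi/(2\sqrt2)$ for all $i,k\le N$, as assumed in [1, Section 2.3]. Then IGA has error at least $cr$ with probability at least $c$. A single span has error at most $Cr$ with probability at least $0.99$.*

*Proof.* Condition on $\mathcal X_1$. By Lemmas 1 and 3, each other span independently violates the condition with probability at least $c\min(1,s)$. The hypothesis therefore forces $N\min(1,s)\le C$, and then $\min(s^2,\tau/N)\ge cr^2$. Apply Theorem 1(ii) and Lemma 2(c). ∎

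# 3 A Weighted Extension

In this section, we ask whether weighting the spans removes the loss. For $K=1$, Hauberg et al. [2] weight each line by the norm of its observation. For larger $K$ one might use the volume or the least singular value of a block.

**Definition 1** (Sign-blind weights). *Weights or steps are sign-blind if they are measurable functions of the data that do not change when any $B_i$ is replaced by $-B_i$.*

This includes every function of the $N$ within-block Gram matrices. It also includes oracle rules that know $\sigma$ and all the angles between each $\mathcal X_i$ and $\mathcal L$.

**Theorem 2.** *(Weighted averages) In model (1) with $m\ge3$, let $\hat{\mathcal M}$ globally minimize $\sum_iw_id^2(\cdot,\mathcal X_i)$, where the $w_i\geq0$ are sign-blind and sum to one. Alternatively, let it be a recursive average with sign-blind steps. Then for every $N$,*
$$E\,d^2(\hat{\mathcal M},\mathcal L)\ge\frac{r^2}{15N}.$$
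*For $\delta\le1$, the right side equals $\frac1{15}\min(K,1/\delta)\cdot K\delta^2/N$.*

*Proof.* The weights and steps do not depend on the signs $\varepsilon_i$, so (5) still holds. Cauchy–Schwarz gives $\sum_iw_i^2d_i^2\ge(\sum_id_i^{-2})^{-1}$. By Jensen's inequality, the expectation is at least $1/(N\,Ed^{-2})$. Apply Lemma 2(b). ∎

Theorems 1 and 2 extend to every covariance with eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$ and $\lambda_K>\lambda_{K+1}$, on setting $\sigma^2=\lambda_D/\lambda_1$. Indeed, $Z$ becomes $\Lambda_2^{1/2}BA^{-1}\Lambda_1^{-1/2}$, where $\Lambda_1,\Lambda_2$ are the diagonal blocks of the covariance. Its singular values are at least $\sigma\tan\alpha_j$, and the two proofs use only sign symmetry and lower bounds on the $d_i$.

# 4 A Lower Bound for Robust Subspace Learning

In this section, we replace the squared distance by an arbitrary Lipschitz function of the distance. This covers the median used by RoIGA, as well as Huber and redescending losses with any tuning. We first compute the efficiency of a general loss of the angles. Limits are taken as $N\to\infty$ with $K,D,\sigma$ fixed.

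**Definition 2** ($h$-estimator). *Let $h$ be a nonconstant Lipschitz function of the ordered principal angles. An $h$-estimator is a measurable sequence $\hat{\mathcal M}_N$ that converges to $\mathcal L$ in probability and, with probability tending to one, minimizes $\sum_ih(\theta(\mathcal M,\mathcal X_i))$ over some fixed neighborhood of $\mathcal L$.*

Every consistent sequence of global minimizers qualifies. Write $h_j=\partial h/\partial\theta_j$, which exists almost surely, and put $a_j=\sin\alpha_j\cos\alpha_j$. Define
$$\mathrm{eff}(h)=\frac{D^2}{mK}\cdot\frac{\big(E\sum_jh_ja_j\big)^2}{E\sum_jh_j^2}.\tag{6}$$

**Lemma 5.** *(Efficiency formula) Let $\hat{\mathcal M}_N$ be an $h$-estimator. If $\mathrm{eff}(h)>0$, then*
$$\sqrt N\,\mathrm{Exp}^{-1}_{\mathcal L}(\hat{\mathcal M}_N)\Rightarrow\mathcal N\Big(0,\frac{v_0}{\mathrm{eff}(h)}I_m\Big).$$
*If $\mathrm{eff}(h)=0$, then $\sqrt N\,d(\hat{\mathcal M}_N,\mathcal L)\to\infty$ in probability.*

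*Proof.* Let $\ell_W(\mathcal X)=h(\theta(\mathrm{Exp}_{\mathcal L}W,\mathcal X))$ and $F(W)=E\ell_W$. Principal angles are 1-Lipschitz in each argument, so $\ell_W$ is Lipschitz in $W$, uniformly in $\mathcal X$. Almost surely, the angles at $W=0$ are distinct and lie in $(0,\pi/2)$. Their cosines near $W=0$ are the singular values of $V\cos\Theta+W^TU\sin\Theta+O(|W|^2)$. Hence $\ell_W$ is almost surely differentiable at zero, with gradient
$$-\Psi,\qquad\Psi=U\,\mathrm{diag}(h_j)V^T.$$

Rotating the data in place of the subspace writes $F(W)$ as the integral of a fixed bounded function against a Gaussian density with covariance $e^{-\Omega(W)}\Sigma e^{\Omega(W)}$. Thus $F$ is smooth. The symmetry $B\mapsto-B$ shows that $F$ is even and $E\Psi=0$.

To compute the Hessian, let $E_b$ denote expectation when the principal subspace is $\mathrm{Exp}_{\mathcal L}(bW)$. Then $E_b\ell_{tW}=F((t-b)W)$. Since $\Sigma^{-1}=\sigma^{-2}I-\kappa P_{\mathcal L}$, the derivative of the log-density of a block at $b=0$ is $\langle S,W\rangle$, where $S=\kappa\sigma BA^T$. Differentiating first in $t$, by dominated convergence, and then in $b$ gives
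$$\nabla^2F(0)[W,W]=E\,\langle\Psi,W\rangle\langle S,W\rangle.$$

This form and the covariance of $\Psi$ are invariant under permutations and sign changes of rows and of columns. They therefore equal $HI_m$ and $(E|\Psi|^2/m)I_m$, where $H=E\langle\Psi,S\rangle/m$.

The orthogonal polar factor of $G$ is independent of $G^TG$, and $EG^TG=DI$. Thus $E[GG^T\mid\mathsf{Col}(G)]=DP_{\mathsf{Col}(G)}$. The lower left block of this identity reads $E[BA^T\mid\mathcal X]=D\,U\mathrm{diag}(a_j)V^T$, so
$$H=\frac{\kappa\sigma D}{m}E\sum_jh_ja_j.\tag{7}$$

The uniform law of large numbers and Definition 2 show that zero is a local minimizer of $F$. We now use the following result [19, Lemma 19.31 and Theorem 5.23]. Suppose a loss is uniformly Lipschitz in its parameter and almost surely differentiable at zero, and its expectation is smooth and locally minimal there. Then, in the present notation and uniformly for bounded $W$,
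$$\sum_i\big(\ell_{W/\sqrt N}-\ell_0\big)(\mathcal X_i)=\tfrac12H|W|^2-\langle W,\Delta_N\rangle+o_P(1),\qquad\Delta_N=N^{-1/2}\sum_i\Psi_i.$$
Moreover, if $H>0$, consistent minimizers satisfy $\sqrt N\hat W=\Delta_N/H+o_P(1)$.

For $H>0$, the limiting variance per coordinate is $E|\Psi|^2/(mH^2)$. This equals $v_0/\mathrm{eff}(h)$, because $v_0=1/(K\kappa^2\sigma^2)$.

For $H=0$, note that $\Delta_N$ has a nondegenerate Gaussian limit. For each fixed $R$, the point $(R+1)\Delta_N/|\Delta_N|$ then has smaller loss than all points of $\{|W|\le R\}$, with probability tending to one. This proves the last claim. ∎

We next compute the best efficiency available from the angles. Let $P=P_{\mathsf{Col}(G)}$. Its entry $P_{11}$ has the $\mathrm{Beta}(K/2,n/2)$ law, and $P^2=P$. Hence
$$(D-1)EP_{12}^2=E[P_{11}(1-P_{11})]=\frac m{D(D+2)}.$$
Summing over the $m$ entries of the off-diagonal block gives
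$$\mu:=E\sum_ja_j^2=\frac{m^2}{D(D-1)(D+2)}.$$
Cauchy–Schwarz in (6) now yields
$$\max_h\mathrm{eff}(h)=\frac{Dn}{(D-1)(D+2)}\in[4/9,1].\tag{8}$$
The maximum is attained by the likelihood loss $\sum_j\log(\sigma^2\cos^2\theta_j+\sin^2\theta_j)$, for which $h_j$ is a constant multiple of $a_j$. So passing from observations to spans costs at most a factor $9/4$.

Put $\delta_*=\min(\delta,1)$.

**Lemma 6.** *For $1\le q\le2$,*
$$J_q:=E\sum_j\theta_j^{q-1}a_j\asymp K\sqrt{K/n}\;\delta_*^{\,q-1}.$$

*Proof.* Let $x_j=\cos^2\alpha_j$, so that $E\sum_jx_j=K^2/D$. By concavity, $E\sum_jx_j^b\le K(K/D)^b$ for $0\le b\le1$. By (2),
$$\theta_j^{q-1}a_j\le\min\big(\tfrac\pi2x_j^{1/2},\ \sigma^{q-1}x_j^{1-q/2}\big).$$
Since $n\le D\le2n$, the upper bound follows.

For the lower bound, $\theta_j^2\ge y_j\ge\sigma^2(1-x_j)/(x_j+\sigma^2)$. Hence
$$\theta_j^{q-1}a_j\ge\sigma^{q-1}x_j(1-x_j)g(x_j),\qquad g(x)=x^{-1/2}(x+\sigma^2)^{-(q-1)/2}.$$
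The function $g$ is decreasing and log-convex. The formula for $\mu$ gives
$$\frac{K^2}{D\mu}-1=\frac{K^2+2Kn+D-2}{n^2}\le\frac{4K}n .$$
In particular, $\mu\ge K^2/(10n)$. Now consider the probability measure that assigns to $f$ the integral $\mu^{-1}E\sum_jx_j(1-x_j)f(x_j)$. Its mean is at most
$$\mu^{-1}E\sum_jx_j^2=\frac{K^2}{D\mu}-1\le\frac{4K}n.$$
Jensen's inequality gives
$$J_q\ge\sigma^{q-1}\mu\,g(4K/n)\ge\frac K{20}\sqrt{\frac Kn}\Big(\frac{\delta^2}{4+\delta^2}\Big)^{(q-1)/2}.\qquad∎$$

**Theorem 3.** *(Limit of distance-based averages) In model (1), every loss $h=\rho(d)$, with $\rho$ nonconstant and Lipschitz on $[0,\pi\sqrt K/2]$, satisfies*
$$\mathrm{eff}(h)\le60\max(\delta_*,1/K).$$
*This holds even if $\rho$ is tuned to $K$, $D$ and $\sigma$. For the median loss $h=d$, an $h$-estimator exists and $\mathrm{eff}(h)\ge c\max(\delta_*,1/K)$.*

*Proof.* Put $T=\sum_j\theta_ja_j$. By (2), $T\le\sigma\sum_j\sin^2\alpha_j\le\sigma K$.

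If $K=1$ or $\delta\ge1$, the upper bound follows from (8). Otherwise $m\ge4$. Since $h_j=\rho'(d)\theta_j/d$ almost surely, Cauchy–Schwarz gives
$$\mathrm{eff}(h)=\frac{D^2}{mK}\frac{(E[\rho'(d)T/d])^2}{E\rho'(d)^2}\le\frac{D^2}{mK}E\frac{T^2}{d^2}\le\frac{D^2\sigma^2}{n}E\frac1Y.\tag{9}$$
By Lemma 2(b) and $D\le2n$, this is at most $60K\delta^2/r^2=60\max(\delta,1/K)$.

For the median, $\mathrm{eff}(h)\ge(n/K^2)(E[T/d])^2$ and $ET=J_2$. If $\delta\ge1$, Lemma 6 and $d\le\pi\sqrt K/2$ give $\mathrm{eff}(h)\ge c$.

If $\delta\le1$, Lemma 6 gives $ET\ge c_0\sigma K$ for an absolute constant $c_0>0$. By Lemma 2(c), there is an absolute constant $t$ with $\Pr(d>tr)\le c_0/2$. Since $T\le\sigma K$, we obtain $E[T/d]\ge c_0\sigma K/(2tr)$. Therefore
$$\mathrm{eff}(h)\ge cn\sigma^2/r^2=c\max(\delta,1/K).$$

Finally, (7) is positive for the median. So $\mathcal L$ uniquely minimizes the population loss on a closed ball of some radius $2\epsilon$ around it, where $\epsilon$ depends only on $K,D,\sigma$. IGA is consistent by Lemma 3 and the uniform law of large numbers. Minimizing the empirical median loss over the closed ball of radius $\epsilon$ around IGA thus gives an $h$-estimator. ∎

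The upper bound applies to the global median whenever that median is consistent. We have proved attainment only for the local one.

The constant is much smaller than 60 when $D\gg K$. By (9) and the first bound in Lemma 2(b), as $D\to\infty$ with $K$ and $\delta$ fixed,
$$\limsup\ \sup_\rho\mathrm{eff}(\rho(d))\le2/K+\delta+\delta^2.$$
For example, with $K=100$ and $\delta=0.1$, which is about 99% explained variance, this bound is $0.13$.

The upper bound uses only that $\nabla h$ is a scalar multiple of a vector with entries in $[\sin\theta_j,\tan\theta_j]$. It therefore also holds for Lipschitz functions of the Procrustes distance $2(\sum_j\sin^2(\theta_j/2))^{1/2}$ and of the Fubini–Study distance $\arccos\prod_j\cos\theta_j$.

# 5 An Efficient Subspace Average

In this section, we show that treating the angles separately overcomes the limit in Theorem 3. The likelihood loss does so, but it requires $\sigma$. We consider instead the *power averages*
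$$\hat{\mathcal M}^{(q)}_N\in\operatorname*{argmin}_{\mathcal M\in\mathsf{Gr}(K,D)}\sum_{i=1}^N\sum_{j=1}^K\theta_j(\mathcal M,\mathcal X_i)^q,\qquad1\le q\le2.$$
The case $q=2$ is IGA.

**Theorem 4.** *(Transition at exponent 3/2) In model (1), every measurable choice of $\hat{\mathcal M}_N^{(q)}$ is consistent and asymptotically normal. With constants depending only on $q$, its efficiency satisfies*
$$\mathrm{eff}_q\asymp\begin{cases}1,&1\le q<3/2,\\ 1/\log(2/\delta_*),&q=3/2,\\ \delta_*^{\,2q-3},&3/2<q\le2.\end{cases}$$
*Moreover, $\mathrm{eff}_1$ does not depend on $\sigma$.*

*Proof.* Lemma 3, compactness and the uniform law of large numbers give consistency. Since $J_q>0$, Lemma 5 gives asymptotic normality. Put $b=2q-2$. By (6) and Lemma 6,
$$\mathrm{eff}_q=\frac{D^2J_q^2}{mK\,E\sum_j\theta_j^b}\asymp\frac{K\delta_*^b}{E\sum_j\theta_j^b}.\tag{10}$$
For $q=1$, the sum in the denominator is $K$, and $J_1=E\sum_ja_j$ does not involve $\sigma$. For $q=2$, its expectation has order $K\delta_*$ by Lemma 2(c).

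Let $0<b<2$. Splitting the integral at $\min(1,\tan\theta)$ shows that
$$\theta^b\asymp\min(1,\tan\theta)^b\asymp\int_0^1\frac{\tan^2\theta}{\tan^2\theta+z^2}\,z^{b-1}\,dz .$$
By (2), the sum over $j$ of the fractions in the integrand is the variable $Y$ at noise level $\sigma/z$. Its mean has order $K\min(1,\delta/z)$. For $\sigma/z<1$ this is Lemma 2(c). For $\sigma/z\ge1$, monotonicity places the mean between $m/D\ge K/2$ and $K$, and $\delta/z\geq1$. Consequently,
$$E\sum_j\theta_j^b\asymp K\int_0^1\min(1,\delta/z)\,z^{b-1}dz\asymp K\begin{cases}\delta_*^b,&b<1,\\ \delta_*\log(2/\delta_*),&b=1,\\ \delta_*,&b>1.\end{cases}$$
Substitute this into (10). ∎

We note three consequences.

1. IGA has efficiency of order $\delta_*$. For $\delta\le1/2$, the limiting law of $Nd^2(\hat{\mathcal M}^{(2)}_N,\mathcal L)$ has mean of order $\tau$, matching the scale in Theorem 1.

2. The sum of the principal angles has no tuning parameter and is within an absolute factor of PCA in efficiency. For $\delta\le1/K$, it beats every loss in Theorem 3 by a factor at least $cK$.

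3. As $D\to\infty$ with $K$ fixed, the numbers $\sqrt D\,a_j$ converge to the singular values of $A$, with bounded second moments. Hence $\mathrm{eff}_1\to(E\|A\|_*)^2/K^3$, where $\|\cdot\|_*$ is the nuclear norm. This limit is $2/\pi$ for $K=1$. By the quarter-circle law, it tends to $64/(9\pi^2)\approx0.72$ as $K\to\infty$.

# 6 Conclusions

For Gaussian data with a two-level covariance, $D\ge2K$ and $\delta\le1$, we determined the statistical cost of averaging the spans of disjoint $K$-tuples. The intrinsic mean has efficiency of order $\delta$. Changing the Lipschitz function applied to the geodesic distance can raise this to order $\delta+1/K$ and no further. Sign-blind weights and step sizes meet a corresponding barrier at every sample size. Summing the principal angles restores constant efficiency. Our upper bounds concern exact batch minimizers as the sample size grows, and we leave open whether a parameter-free online algorithm can attain them.
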